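\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\conv}{conv}
\newcommand{\dis}{\mathrm{disc}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\tgt}{\mathsf{t}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\epsilon}
\newcommand{\h}{\widehat}

\title{Domain Adaptation: A Characterization of the Attainable Learning Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

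\begin{document}
\maketitle

\begin{abstract}
This paper determines which guarantees can be achieved from labeled source data and unlabeled target data, for any bounded loss on a finite label set. We treat a learning bound as a function of the unknown distributions and introduce its \emph{adaptation complexity}, the value of a game that involves no sample. For every Lipschitz bound that is stable under sampling, we prove that the adaptation complexity and the minimax excess loss have the same limit, and that they track each other up to a logarithmic factor in the sample size. This covers bounds based on the discrepancy distance. For arbitrary prior knowledge about the density ratio and the two labeling functions, we show that the characterization reduces to a shattering dimension $d$. The sample complexity lies between $d/\log d$ and $d$, up to factors polynomial in the inverse accuracy and the Lipschitz constant, and the upper bound is achieved by minimizing a suitable empirical discrepancy. As an application, we give an explicit necessary and sufficient condition for learning under covariate shift.
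\end{abstract}

\section{Introduction}

When training and test data have the same distribution, the basic question of learning theory has a complete answer: a class of classifiers is learnable if and only if its VC-dimension is finite, and the sample complexity is proportional to that dimension \cite{vc,behw}. In \emph{domain adaptation}, the labels come from a source distribution, and only unlabeled points are available from the target distribution on which the learner is tested. The corresponding question is which prior knowledge makes this possible, and at what cost.

Most of the existing theory consists of sufficient conditions. Ben-David et al.\ \cite{bbcp} bounded the target error using the $d_A$ distance. Mansour, Mohri and Rostamizadeh \cite{mmr}, whose work is our starting point, introduced the discrepancy distance for general losses, proved a bound incomparable with the earlier one, and designed algorithms that minimize the empirical discrepancy. Later guarantees rely on importance weights \cite{cmm}, hypothesis-dependent discrepancies \cite{zllj}, transfer exponents \cite{hk} or multiaccuracy \cite{kim,stav}. In the other direction, Ben-David et al.\ \cite{bllp} ruled out several combinations of assumptions. Ben-David and Urner \cite{bu} showed that a domain of size $n$ can require $\Omega(\sqrt n)$ points even with two hypotheses, a common labeling function and a bounded density ratio. In their example, the best hypothesis is determined by the law of the data. Thus, identifiability and a finite VC-dimension do not suffice.

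The results closest to a general answer concern other questions. Cai et al.\ \cite{cai} characterized the identifiability of treatment effects, and gave sufficient conditions for their estimation. Dong et al.\ \cite{dlm} described the optimal adaptation algorithm for a given prior over problems. Hu and Peale \cite{hp} characterized supervised tasks with two function classes by the size of the sets that both classes shatter. To our knowledge, no general necessary and sufficient condition for adaptation from finite samples was known.

This paper gives such a condition. We take the bound itself as the object of study, and ask whether some algorithm attains it. Our first result shows that there is only one obstacle. An adversary draws the behavior of each input point independently, in such a way that the observable averages are prescribed. A Lipschitz bound that is stable under sampling is attainable if and only if it withstands this adversary. When it does not, the adversary's gain is exactly the amount by which the bound fails. In this sense, the type of construction used in \cite{bllp,bu} is complete.

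Our second result concerns \emph{local} bounds. These express any assumption about the density ratio and the source and target labeling functions, however the three are coupled, together with any comparison class. Here, the condition becomes the finiteness of a combinatorial dimension, which also determines the sample complexity at each fixed accuracy up to a logarithmic factor. The upper bound comes from one algorithm, which minimizes a discrepancy over a class of test functions built from the assumption. Finally, we compute the condition for covariate shift. Neither the labeling functions nor the density ratios need to be learnable. What matters is whether they are complex on the same points.

We use several known ideas. The general upper bound uses the pinning argument of \cite{montanari,rt}, which Blanc and Valiant \cite{bv} applied to statistical adversaries. The lower bound uses Poisson moment matching \cite{vv,wy}; see \cite{zeng} for its use with discrete covariates in causal inference. Our covering lemma adapts the disambiguation argument of \cite{ahhm}, and a related covering statement appears in \cite{kl}. The update step of our algorithm is that of \cite{ttv,hkrr}.

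Section~\ref{sec:prelim} describes the set-up. Section~\ref{sec:complexity} defines the adaptation complexity and the adaptation dimension. Section~\ref{sec:bounds} presents the two characterizations. Section~\ref{sec:alg} gives the discrepancy minimization algorithm, and Section~\ref{sec:cs} treats covariate shift.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Learning Set-Up}

Let $X$ be the input space, $Y$ a set of $k\ge2$ labels, and $L\colon Y\times Y\to[0,1]$ any loss function. We take $X$ countable, only to avoid questions of measurability. We write $\Delta(\cdot)$ for the set of distributions over a set and $\norm{p-q}$ for the total variation distance. The letter $K$ and the $O(\cdot)$ notation stand for constants that depend only on $k$.

Let $Z=\{\src,\tgt\}\times Y$, where $\src$ marks the source and $\tgt$ the target. A \emph{problem} is a distribution $D$ over $X\times Z$. Conditioning on the mark gives the source distribution $Q$ and the target distribution $P$ over $X$, each with its own, possibly random, labels. Target labels are hidden: the learner sees $\phi(z)\in\Omega=Y\cup\{\bot\}$, where $\phi(\src,y)=y$ and $\phi(\tgt,y)=\bot$. Only target points incur a loss:
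\[
\ell(a,(\src,y))=0,\qquad \ell(a,(\tgt,y))=L(a,y).
\]
We extend $\phi$ linearly to $\Delta(Z)$, and $\ell$ bilinearly to $\Delta(Y)\times\Delta(Z)$.

The learner receives $m$ independent copies of $(x,\phi(z))$, with $(x,z)\sim D$, and returns $\h h\colon X\to\Delta(Y)$. Its loss is $\cL_D(\h h)=\E_D[\ell(\h h(x),z)]$. This is the usual target loss multiplied by the probability $\theta$ of the mark $\tgt$. The setting of \cite{mmr}, with one sample from each domain, corresponds to the \emph{balanced} problems, for which $\theta=1/2$.

We call an element $\sigma$ of $\Delta(Z)$ a \emph{state}, and a function $c\colon X\to\Delta(Z)$ a \emph{profile}. The profile $c_D$ of a problem maps $x$ to the law of $z$ given $x$. It records the density ratio and both label distributions at $x$. No overlap between $P$ and $Q$ is assumed. For example, let $\sigma_{w,y}$ be the state with mass $\frac1{1+w}$ on $(\src,y)$ and $\frac w{1+w}$ on $(\tgt,y)$. A balanced problem with $P=wQ$ and a common labeling function $f$ has profile $x\mapsto\sigma_{w(x),f(x)}$.

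For $\x\in X^n$ and $\sigma\in\Delta(Z)^n$, let $D_{\x,\sigma}=\frac1n\sum_i\delta_{x_i}\otimes\sigma_i$. The \emph{empirical problem} $\h D_n$ is $D_{\x,\sigma}$ with the $x_i$ drawn i.i.d.\ from $D$ and $\sigma_i=c_D(x_i)$. The following lemma lets us adjust the mean of a random state.

\begin{lemma}
\label{lem:move}
(i) For $p,q\in\Delta(Z)$, there is a stochastic matrix $\Gamma$ with $p\Gamma=q$ such that $\E\norm{\sigma\Gamma-\sigma}\le\norm{p-q}$ for every random state $\sigma$ with mean $p$.
(ii) For $p\in\Delta(Z)$ and $u\in\Delta(\Omega)$, there is a state $q$ with $\phi q=u$ and $\norm{p-q}=\norm{\phi p-u}$.
\end{lemma}
\begin{proof}
For (i), take the transition matrix of a maximal coupling of $p$ and $q$. Then $\norm{\sigma\Gamma-\sigma}\le\sum_z\sigma(z)(1-\Gamma_{zz})$, which has mean $\norm{p-q}$. For (ii), rescale $p$ on each set $\phi^{-1}(o)$ to have mass $u(o)$, placing the mass arbitrarily if $p$ vanishes there.
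\end{proof}

\subsection{Learning Bounds and Assumptions}

\begin{definition}[Attainable Bound]
A \emph{bound} is a real function $\Phi$ of the problem that is $\kappa$-Lipschitz in total variation for some $\kappa\ge1$. Its minimax excess loss is
\[
R_m(\Phi)=\inf_{\text{learners}}\ \sup_D\ \big(\E[\cL_D(\h h)]-\Phi(D)\big).
\]
The bound is \emph{attainable} if $\lim_mR_m(\Phi)\le0$. It is \emph{stable} if $s_n(\Phi)=\sup_D\E[(\Phi(\h D_n)-\Phi(D))^+]$ tends to zero.
\end{definition}

The limit exists since $R_m$ is non-increasing. Our main examples are the following.

\begin{definition}[Local Bound]
Let $\cG$ be any non-empty family of functions $g\colon X\times\Delta(Z)\to[0,\kappa]$ that are $\kappa$-Lipschitz in the state, with $\kappa\geq 1$. The associated \emph{local bound} is
\[
\Phi_\cG(D)=\inf_{g\in\cG}\ \E_{x\sim D}[g(x,c_D(x))].
\]
\end{definition}

A local bound is $3\kappa$-Lipschitz, since $\E_{x\sim D'}\norm{c_D(x)-c_{D'}(x)}\le2\norm{D-D'}$. Fixing a nearly optimal $g$ shows that $s_n(\Phi_\cG)\le\kappa/\sqrt n$, whatever the size of $\cG$. Examples include the best target loss in a class $H$, the best joint source and target loss, and, for balanced problems, the $l_1$ distance between $P$ and $Q$. Another is the violation $\inf_{c\in C}\E\norm{c_D(x)-c(x)}$ of the assumption that the profile lies in a given set $C$. Sums of local bounds are local.

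For balanced problems, the discrepancy distance of \cite{mmr} equals
\[
2\sup_{h,h'\in H}\big|\E_D[(1_{\tgt}-1_{\src})L(h(x),h'(x))]\big|.
\]
By symmetrization, this is a stable bound when the functions $L(h(\cdot),h'(\cdot))$ have uniformly vanishing Rademacher complexity. Any non-decreasing Lipschitz function of finitely many stable bounds is again a stable bound, so all of these quantities can be combined.

A guarantee is often claimed only on a set $\cP$ of problems, such as the balanced ones. Let $R_m(\Phi\mid\cP)$ be defined as $R_m(\Phi)$, with the supremum restricted to $\cP$. Such a restriction can be replaced by a Lipschitz penalty.

\begin{proposition}
\label{prop:exact}
Let $\cP\neq\emptyset$, and let $\pi$ be a bound that vanishes on $\cP$ and is at least the total variation distance to $\cP$. Then $\lim_mR_m(\Phi\mid\cP)=\inf_{t>0}\lim_mR_m(\Phi+t\pi)$.
\end{proposition}
\begin{proof}
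Clearly $R_m(\Phi\mid\cP)\le R_m(\Phi+t\pi)$. The expected loss of a learner using $m$ points is an $(m+1)$-Lipschitz function of $D$. Hence equality holds when $t\ge m+1+\kappa$. Take infima over $m$ and $t$.
\end{proof}

\section{Complexity of a Bound}
\label{sec:complexity}

Given $u\in\Delta(\Omega)^n$, a \emph{world} for $u$ is a product $\mu=\mu_1\otimes\dots\otimes\mu_n$ of finitely supported distributions over states such that $\E_{\mu_i}[\phi\sigma_i]=u_i$ for all $i$. One observation at each point does not distinguish between two worlds for the same $u$.

\begin{definition}[Adaptation Complexity]
The adaptation complexity of a bound $\Phi$ is
\begin{equation}
\label{eq:A}
\fA_n(\Phi)=\sup_{\x\in X^n,\ u\in\Delta(\Omega)^n}\ \min_{a\in\Delta(Y)^n}\ \sup_{\mu\text{ world for }u}\ \E_{\sigma\sim\mu}\Big[\frac1n\sum_{i=1}^n\ell(a_i,\sigma_i)-\Phi(D_{\x,\sigma})\Big].
\end{equation}
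\end{definition}

There is no sample and no learning algorithm in this definition. Like the Rademacher complexity, it is an average over independent choices at $n$ points. For local bounds, it has a combinatorial counterpart. A \emph{priced state} is a pair $(\sigma,b)\in\Delta(Z)\times[0,\infty)$, where $b$ should be thought of as the loss that the bound allows.

\begin{definition}[Adaptation Dimension]
The family $\cG$ \emph{shatters} $\x\in X^n$ with a finite non-empty set $A$ of priced states if, for every $((\sigma_i,b_i))_{i\le n}\in A^n$, there are a profile $c$ and a function $g\in\cG$ with
\[
c(x_i)=\sigma_i\quad\text{and}\quad g(x_i,\sigma_i)\le b_i\qquad\text{for all }i.
\]
The elements of $\conv(A)$ are then \emph{available} on $\x$. For $\e\ge0$, the sequence $\x$ is an \emph{$\e$-obstruction} if there are priced states $(p_1,b_1),\dots,(p_k,b_k)$ available on $\x$, possibly through different sets $A$, such that
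\begin{equation}
\label{eq:obs}
\phi p_1=\dots=\phi p_k\qquad\text{and}\qquad\min_{a\in\Delta(Y)}\max_{j}\ \big(\ell(a,p_j)-b_j\big)>\e.
\end{equation}
The \emph{adaptation dimension} $d_\e(\cG)$ is the supremum of the lengths of the $\e$-obstructions, or zero if there is none.
\end{definition}

Condition \eqref{eq:obs} describes an unsolvable adaptation problem with a single input point. Shattering spreads that problem over $n$ points. Three familiar sources of hardness are special cases, shown here for $Y=\{0,1\}$ and the 0-1 loss.

\begin{enumerate}
\item[(i)] \emph{Non-identifiability.} If an obstruction uses only singletons $A$, its points can be repeated, and the dimension is infinite. In contrast, a set $A$ containing two different states forces the points to be distinct.
\item[(ii)] \emph{VC-dimension.} Let $g_h(x,\sigma)=\ell(h(x),\sigma)+\sum_y|\sigma(\src,y)-\sigma(\tgt,y)|$ for $h\in H$. A set shattered by $H$ is shattered with $A=\{(\sigma_{1,0},0),(\sigma_{1,1},0)\}$. The midpoint of $A$ shows that it is an obstruction for $\e<1/4$.
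\item[(iii)] \emph{The construction of \cite{bu}.} Let $g_y(x,\sigma)=\ell(y,\sigma)+t\min_{w\le2,\,y'}\norm{\sigma-\sigma_{w,y'}}$ for $y\in\{0,1\}$. This describes two constant hypotheses, covariate shift, and a density ratio of at most two. Every finite set is shattered with $A_y=\{(\sigma_{0,1-y},0),(\sigma_{2,y},0)\}$. With weights $1/4$ and $3/4$, the means of $A_0$ and $A_1$ satisfy \eqref{eq:obs} for $\e<1/4$. Thus $d_\e\ge|X|$.
\end{enumerate}

\begin{proposition}
\label{prop:basic}
(i) If $1\le n\le d_\e(\cG)$, then $\fA_n(\Phi_\cG)\ge\e$.
(ii) If $(p,b)$ is available on $\x$, then so is $(q,b+\kappa\norm{p-q})$ for every state $q$.
\end{proposition}
\begin{proof}
(i) A subsequence of an obstruction is an obstruction, so there is one of length $n$. Let $u_i=\phi p_1$ for all $i$. Write $(p_j,b_j)$ as the mean of a distribution over a set $A_j$ with which $\x$ is shattered. Drawing $n$ independent priced states from it defines a world in which $\E[\Phi_\cG(D_{\x,\sigma})]\le b_j$. The expectation in \eqref{eq:A} is then at least $\ell(\frac1n\sum_ia_i,p_j)-b_j$, which exceeds $\e$ for some $j$.

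(ii) Take $\Gamma$ from Lemma~\ref{lem:move} and replace each $(\sigma,b')\in A$ by $(\sigma\Gamma,b'+\kappa\norm{\sigma\Gamma-\sigma})$. Since every $g$ is $\kappa$-Lipschitz, $\x$ is shattered with the new set, using the profiles $c(\cdot)\Gamma$. The new mean has state $q$ and price at most $b+\kappa\norm{p-q}$. Raising all prices by a constant preserves shattering.
\end{proof}

\section{Domain Adaptation: Attainable Bounds}
\label{sec:bounds}

\subsection{General bounds}

We first show that the adaptation complexity is all that a learner has to pay.

\begin{theorem}
\label{th:upper}
Let $\Phi$ be a $\kappa$-Lipschitz bound, $\tau\in(0,1)$ and $m\ge n/\tau^5$. Then
\[
R_m(\Phi)\le\fA_n(\Phi)+s_n(\Phi)+K\kappa\tau.
\]
\end{theorem}
\begin{proof}
Since $R_m(\Phi)\le1-\inf\Phi$ and $\fA_n(\Phi)\ge-\sup\Phi$, we may assume that $\tau$ is smaller than a constant.

\emph{Reduction to a game.} Let $N=m+1$ and fix $\x\in X^N$. For $\sigma\in\Delta(Z)^N$, let $\Psi(\sigma)$ be the average of $\Phi(D_{\x_U,\sigma_U})$ over the subsets $U\subseteq[N]$ of size $n$. Nature chooses $\sigma$. Observations $o_i\sim\phi\sigma_i$ and a uniform index $I$ are drawn independently. The player sees $I$ and $(o_i)_{i\ne I}$, chooses $a\in\Delta(Y)$, and pays $\ell(a,\sigma_I)-\Psi(\sigma)$.

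It suffices to bound the value of this game by $\fA_n(\Phi)+O(\kappa\tau)$. Indeed, a learner can insert the test point at a uniform position $I$ of its sample and play optimally. The $N$ inputs are then i.i.d.\ and independent of $I$, the states are $\sigma_i=c_D(x_i)$, and $\E[\Psi]=\E[\Phi(\h D_n)]\le\Phi(D)+s_n(\Phi)$. The player's strategies form a compact convex set of finite dimension, on which the expected payment is affine. By the minimax theorem, we may assume that $\sigma$ is drawn from a known prior with finite support.

\emph{Conditioning.} Round each state to a $\tau$-net $\Sigma$ of $\Delta(Z)$, with $\log|\Sigma|=O(\log\frac1\tau)$. Let $T=\lceil n\tau^{-5/2}\rceil$ and $M=N-T-n\ge m/2$. Shuffle the indices uniformly at random. Let $\omega_1,\dots,\omega_M$ be the observations at the first $M$ positions. Let $\xi_1,\dots,\xi_{T+n}$ be the rounded states at the remaining positions, and $\omega'_1,\dots,\omega'_{T+n}$ the observations there. For $0\le s<M$ and $0\le t<T$, define $F=(\text{shuffle},\omega_{\le s})$, $G=(F,\xi_{\le t})$ and
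\[
C_{s,t}=\sum_{i=1}^n\mathrm H(\xi_{t+i}\mid G)-\mathrm H(\xi_{t+1},\dots,\xi_{t+n}\mid G),\qquad
J_{s,t}=\mathrm I(\xi_{\le t};\omega'_{t+1}\mid F),
\]
where $\mathrm H$ is the entropy and $\mathrm I$ the mutual information.

For fixed $s$, let $\eta_t=\mathrm H(\xi_{t+1}\mid F,\xi_{\le t})\in[0,\log|\Sigma|]$. The positions are exchangeable, so $\eta_t$ is non-increasing and $C_{s,t}=\sum_{i=0}^{n-1}(\eta_t-\eta_{t+i})\le n(\eta_t-\eta_{t+n})$. Hence $\sum_{t<T}C_{s,t}\le n^2\log|\Sigma|$. For fixed $t$, exchangeability gives $J_{s,t}=\mathrm I(\xi_{\le t};\omega_{s+1}\mid F)$, and the chain rule gives $\sum_{s<M}J_{s,t}\le T\log|\Sigma|$. We can therefore fix $s$ and $t$ with
\begin{equation}
\label{eq:pin}
\frac{C_{s,t}}n+J_{s,t}\le\Big(\frac nT+\frac TM\Big)\log|\Sigma|\le\tau^2.
\end{equation}

\emph{Approximation by a world.} Let $U$ be the set of indices carrying $\xi_{t+1},\dots,\xi_{t+n}$. For $i\in U$, let $u_i$ be the law of $o_i$ given $F$, and let $p_i=\E[\sigma_i\mid G]$. The law of $o_i$ given $G$ is $\phi p_i$. By \eqref{eq:pin}, exchangeability and Pinsker's inequality, $\E\norm{\phi p_i-u_i}\le\tau$ at each position of $U$.

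Given $G$, let $(\sigma'_i)_{i\in U}$ be independent, each with the conditional law of $\sigma_i$. Marton's inequality \cite{marton} states that a law on $\Sigma^n$ with relative entropy $C$ from a product law can be coupled with it at expected Hamming distance at most $\sqrt{nC/2}$. For the roundings of $\sigma_U$ and $\sigma'$, the expected relative entropy is $C_{s,t}$. Thus, there is a coupling with $\E[\frac1n\sum_{i\in U}\norm{\sigma_i-\sigma_i'}]\le3\tau$. Applying Lemma~\ref{lem:move} to each $\sigma'_i$, given $G$, yields conditionally independent states $\sigma''_i$ with
\[
\E[\phi\sigma''_i\mid G]=u_i\qquad\text{and}\qquad\E\Big[\frac1n\sum_{i\in U}\norm{\sigma_i-\sigma''_i}\Big]\le4\tau.
\]
For every value of $G$, the law of $\sigma''$ is a world for $u$. Let $a$ attain the minimum in \eqref{eq:A} for $(\x_U,u)$. It depends only on $F$, and
\[
\E\Big[\frac1n\sum_{i\in U}\ell(a_i,\sigma_i)-\Phi(D_{\x_U,\sigma_U})\Big]\le\fA_n(\Phi)+4(1+\kappa)\tau.
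\]
The player draws the shuffle conditioned on $I\in U$. It then knows $F$ and answers $a_I$. Overall, the shuffle is uniform and $I$ is uniform in $U$, so the expected payment is the left-hand side above.
\end{proof}

The converse is easy when $m\ll\sqrt n$, since no point is then sampled twice. To reach $m\approx n/\log n$, we give larger weights to a few points, so that repetitions carry almost no information. The weights come from the following standard fact, proved in Appendix~\ref{app:cheb}.

\begin{lemma}
\label{lem:cheb}
For $r\ge1$ and $\zeta\in(0,1]$, there are nodes $1=t_0<\dots<t_r=1+4r^2/\zeta$ and reals $\nu_0,\dots,\nu_r$ such that $\nu_0\ge1$, $\sum_l|\nu_l|\le1+\zeta$, $\sum_l\nu_l=1$, and $\sum_l\nu_lt_l^v=0$ for $v=1,\dots,r$.
\end{lemma}

\begin{theorem}
\label{th:lower}
Let $\Phi$ be a $\kappa$-Lipschitz bound, $\tau\in(0,1)$, $m\ge1$, $n\ge2$ and $n/\log n\ge Km/\tau^4$. Then
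\[
R_m(\Phi)\ge\fA_n(\Phi)-K\kappa\tau.
\]
\end{theorem}
\begin{proof}
\emph{Few worlds suffice.} Fix $\x$ and $u$ within $\tau$ of the supremum in \eqref{eq:A}. By the minimax theorem, there is a finitely supported prior over worlds against which every $a$ pays at least $\fA_n(\Phi)-2\tau$. Draw $J=\lceil\tau^{-2}\rceil$ worlds from it. The minimum over $a$ is, at each coordinate, a minimum of $k$ averages of numbers in $[0,1]$. Passing to the sampled worlds therefore lowers it by at most $\sqrt{k/J}$ in expectation. Thus, there are worlds $\mu^1,\dots,\mu^J$, with mean states $p^j_i$, such that for all $a$,
\begin{equation}
\label{eq:few}
\frac1J\sum_{j=1}^J\Big(\frac1n\sum_i\ell(a_i,p^j_i)-\E_{\mu^j}[\Phi(D_{\x,\sigma})]\Big)\ge\fA_n(\Phi)-O(\tau).
\end{equation}

\emph{Random problems.} Apply Lemma~\ref{lem:cheb} with $r=\lceil\log_2(n/\tau)\rceil$ and $\zeta=\tau/J$. Let $\rho=\rho^+-\rho^-$ be the signed measure with mass $\rho_l=\nu_l/((1+\tau)t_l)$ at $t_l$. In \emph{scenario} $j$, draw pairs $(w_i,\sigma_i)$ independently from
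\begin{equation}
\label{eq:law}
\rho^+\otimes\mu_i^j+\rho^-\otimes\sum_{j'\ne j}\mu_i^{j'}\ =\ \rho\otimes\mu_i^j+\rho^-\otimes\sum_{j'=1}^J\mu_i^{j'},
\end{equation}
and put the remaining probability on $w_i=0$. The negative $\nu_l$ have total absolute value at most $\zeta/2$, so the integral of $w$ under \eqref{eq:law} is at most $(1+J\zeta/2)/(1+\tau)\le1$. In particular, the mass of \eqref{eq:law} is at most one, and $\E[w_i]\le1$. Moreover, $\Pr[w_i=1]\ge1-\tau$, and given $w_i=1$ the state has law $\mu_i^j$.

Let $D$ be the normalization of $\widetilde D=\frac1n\sum_iw_i\,\delta_{x_i}\otimes\sigma_i$, or any fixed problem if $\widetilde D=0$. Let $\sigma'_i=\sigma_i$ if $w_i=1$, and otherwise draw $\sigma_i'$ afresh from $\mu^j_i$. Then $\sigma'\sim\mu^j$, and $D'=D_{\x,\sigma'}$ satisfies
\begin{equation}
\label{eq:close}
\E\norm{D-D'}\le\E\norm{\widetilde D-D'}_1\le\frac1n\sum_i\E[(1+w_i)1_{w_i\ne1}]\le2\tau.
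\end{equation}

\emph{The scenarios are indistinguishable.} Let $\lambda=4m/(\tau n)\le\tau$. For each $i$ and $o\in\Omega$, draw an independent Poisson count with mean $\lambda w_i(\phi\sigma_i)(o)$. Fix $i$ and a count vector $\beta\in\mathbb N^\Omega$ with sum $s$. By \eqref{eq:law}, its probabilities in scenarios $j$ and $j'$ differ by
\[
\Big(\sum_l\rho_le^{-\lambda t_l}(\lambda t_l)^s\Big)\int\prod_{o\in\Omega}\frac{(\phi\sigma)(o)^{\beta_o}}{\beta_o!}\,d(\mu_i^j-\mu_i^{j'})(\sigma).
\]
The integral vanishes for $s\le1$, since both worlds are worlds for $u$. In general, its absolute values add up to at most $2/s!$ over the vectors with sum $s$. For $s\ge2$, expand the exponential, and use $\sum_l|\rho_l|\le1$ and $\sum_l\rho_lt_l^v=0$ for $2\le v\le r+1$. The total variation distance between the counts at $i$ is then at most
\[
\sum_{v\ge r+2}\sum_{s=0}^v\frac{(\lambda t_r)^v}{s!\,(v-s)!}=\sum_{v\ge r+2}\frac{(2\lambda t_r)^v}{v!}\le\sum_{v\ge r+2}2^{-v}\le\frac\tau n.
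\]
Here we used $4e\lambda t_r\le r$. This follows from the assumption on $n$, because $t_r\le10r^2/\tau^3$ and $r=O(\log n)$. Hence the laws of the full array of counts in any two scenarios are within $\tau$.

\emph{Conclusion.} Fix a learner whose worst-case excess loss is $R$. List the pairs $(x_i,o)$ with the multiplicities given by the counts, in random order. If there are at least $m$ of them, run the learner on the first $m$; given $D$ and the length of the list, these form an i.i.d.\ sample from $D$. Otherwise, return a fixed hypothesis. By Markov's inequality, $\sum_iw_i\ge n/2$ with probability at least $1-2\tau$. The length is then Poisson with mean at least $2m/\tau$, and is below $m$ with probability at most $2\tau$. With \eqref{eq:close}, we obtain in every scenario
\[
\E[\cL_{D'}(\h h)-\Phi(D')]\le R+O(\kappa\tau).
\]
Let $a_i^0$ be the prediction at $x_i$ obtained when the counts of index $i$ are set to zero. These counts are already zero with probability at least $1-\lambda\E[w_i]\ge1-\tau$, and $a^0_i$ is independent of $\sigma'_i$. Let $a_i$ be the mean of $a_i^0$ in scenario $1$. Its mean in any other scenario is within $\tau$ of $a_i$. Thus, in scenario $j$, $\E[\cL_{D'}(\h h)]\ge\frac1n\sum_i\ell(a_i,p_i^j)-2\tau$. Averaging over $j$ and using \eqref{eq:few} gives $R\ge\fA_n(\Phi)-O(\kappa\tau)$.
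\end{proof}

For fixed $\tau$, the two theorems place $R_m$ between the adaptation complexities at sizes of order $m\log m$ and $m$, up to the additive terms shown. In the limit, they match exactly.

\begin{corollary}
\label{cor:main}
For every stable bound, $\lim_mR_m(\Phi)=\lim_n\fA_n(\Phi)$. In particular, $\Phi$ is attainable if and only if $\lim_n\fA_n(\Phi)\le0$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:upper} gives $\lim_mR_m\le\liminf_n\fA_n$. Theorem~\ref{th:lower} gives $R_m\ge\limsup_n\fA_n$ for each $m$.
\end{proof}

\subsection{Local bounds}

For a local bound, let $m(\e)$ be the least $m\ge1$ with $R_m(\Phi_\cG)\le\e$, or $\infty$ if there is none. We write $d_\e$ for $d_\e(\cG)$.

\begin{theorem}
\label{th:dim}
For every local bound and $0<\tau\le\min\{\e,1/2\}$,
\[
\Big(\frac\tau\kappa\Big)^K\frac{d_{\e+\tau}}{\log(2+d_{\e+\tau})}\ \le\ m(\e)\ \le\ \Big(\frac\kappa\tau\Big)^K(1+d_{\e-\tau}),
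\]
where the left-hand side is infinite if $d_{\e+\tau}$ is. Consequently,
\[
\max\{0,\lim_mR_m(\Phi_\cG)\}=\inf\{\e\ge0\colon d_\e<\infty\},
\]
and $\Phi_\cG$ is attainable if and only if $d_\e$ is finite for all $\e>0$.
\end{theorem}
\begin{proof}
The lower bound is trivial if $d_{\e+\tau}\le1$. For any integer $2\le n\le d_{\e+\tau}$, Proposition~\ref{prop:basic} gives $\fA_n\ge\e+\tau$. Apply Theorem~\ref{th:lower} with a small constant multiple of $\tau/\kappa$ in place of $\tau$. It gives $R_m>\e$ unless $n/\log n=O(m(\kappa/\tau)^4)$. The upper bound is Proposition~\ref{prop:alg} below, applied with $\e-\tau$ in place of $\e$ and a small constant multiple of $\tau/\kappa$ in place of $\tau$. Constant factors are absorbed in the exponent, since $\kappa/\tau\ge2$.
\end{proof}

In example (iii) of Section~\ref{sec:complexity}, this gives a lower bound of order $|X|/\log|X|$ for every fixed penalty $t$, to be compared with the $\sqrt{|X|}$ proved in \cite{bu} under exact assumptions. Guarantees that hold with probability $1-\delta$ require no validation labels. Since $\cL_D$ is linear, it suffices to average the hypotheses from $O(\tau^{-2}\log\frac1\delta)$ independent runs, at an additional loss of $\tau$.

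\begin{corollary}
\label{cor:exact}
Let $C$ be any non-empty set of profiles and $H$ any non-empty hypothesis set. Let $\cG_t$ consist of the functions $\ell(h(x),\sigma)+t\norm{\sigma-c(x)}$ with $h\in H$ and $c\in C$. The bound $\inf_{h\in H}\cL_D(h)$ is attainable on the problems with profile in $C$ if and only if, for every $\e>0$, there is a $t$ with $d_\e(\cG_t)<\infty$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:dim} with Proposition~\ref{prop:exact} for $\pi(D)=\inf_{c\in C}\E\norm{c_D(x)-c(x)}$.
\end{proof}

\section{Discrepancy Minimization Algorithm}
\label{sec:alg}

This section proves the upper bound of Theorem~\ref{th:dim}. As in \cite{mmr}, we bound the target loss in terms of a discrepancy and then reduce its empirical value. Here, the discrepancy compares the data with a model of the observations, and its test functions are derived from $\cG$.

Fix $\e\ge0$ with $d=d_\e(\cG)<\infty$, an accuracy $\tau\in(0,1/2]$, and inputs $\x\in X^N$ with $N\ge(d+1)\tau^{-K}$. Until the algorithm is run, all our constructions depend on the data only through $\x$.

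\subsection{Covering by Lists}

The family $\cG$ need not have a small cover. However, it can be covered by few sequences of lists, in such a way that a list contains a set $A$ only where there is shattering with $A$. We say that $V\subseteq\Sigma^N$ shatters $I\subseteq[N]$ with $A\subseteq\Sigma$ if the projection of $V$ on $I$ contains $A^I$.

\begin{lemma}
\label{lem:cover}
Let $\Sigma$ be finite, $\emptyset\ne V\subseteq\Sigma^N$, $r\ge2$ and $\delta\in(0,1)$. Let $\cA$ be the family of non-empty subsets of $\Sigma$ of size at most $r$, and let $\beta=2r|\cA|\delta^{1/4}$. There are sets $I_A\subseteq[N]$, $A\in\cA$, and a family $\cE$ of sequences $E=(E_1,\dots,E_N)$ of subsets of $\Sigma$, such that:
\begin{enumerate}
\item[(a)] each $I_A$ is a union of at most $1/\delta$ sets that $V$ shatters with $A$;
\item[(b)] if $E\in\cE$, $A\in\cA$ and $A\subseteq E_i$, then $i\in I_A$;
\item[(c)] for each $v\in V$, some $E\in\cE$ satisfies $v_i\in E_i$ for all but at most $\beta N$ indices;
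\item[(d)] $|\cE|\le e^{\beta N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the entropy bound, for any $\gamma>0$ there are at most $e^{2\sqrt\gamma N}$ subsets of $[N]$ of size at most $\gamma N$. Fix $A\in\cA$. Let $I_A$ be the union of a maximal family of disjoint sets of size at least $\delta N$ shattered with $A$. This gives (a). For $U\subseteq V$, let $s(U)$ count the subsets of $[N]\setminus I_A$ that $U$ shatters with $A$. The empty set is counted when $U\neq\emptyset$. By maximality, $s(V)\le e^{2\sqrt\delta N}$.

Suppose that $|A|\ge2$. For $i\notin I_A$ and $\alpha\in A$, let $U_{i,\alpha}=\{v\in U\colon v_i=\alpha\}$. A set shattered by some $U_{i,\alpha}$ omits $i$ and is shattered by $U$. If it is shattered by all of them, then its union with $\{i\}$ is also shattered by $U$. Therefore,
\[
\sum_{\alpha\in A}s(U_{i,\alpha})\le(|A|-1)\,s(U).
\]
Given $v\in V$, start from $U=V$ and go through the indices $i\notin I_A$ in order. At $i$, \emph{forbid} a symbol $\alpha\in A$ minimizing $s(U_{i,\alpha})$, breaking ties in a fixed way. If $v_i=\alpha$, record a mistake and replace $U$ by $U_{i,\alpha}$. Since $v$ remains in $U$, we always have $s(U)\ge1$. Each mistake multiplies $s(U)$ by at most $1-1/r$, so there are at most $2r\sqrt\delta N$ mistakes. If $|A|=1$, always forbid its only symbol. The mistakes then form a shattered set, so there are fewer than $\delta N$ of them.

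The sequence of forbidden symbols is determined by the set of mistakes. It therefore takes at most $e^{2r\delta^{1/4}N}$ values as $v$ varies. Run this procedure for every $A\in\cA$, and let $E_i$ be the set of symbols that no run forbids at $i$. The resulting sequences satisfy (b), (c) and (d).
\end{proof}

\subsection{The Test Functions}

Round a priced state $(\sigma,b)$ with $b\le\kappa$ by moving $\sigma$ to a fixed $\tau$-net of $\Delta(Z)$, and $b$ to the least multiple of $\kappa\tau$ that is at least $b+\kappa\tau$. The set $\Sigma$ of rounded values has size $\tau^{-O(1)}$. Let $V\subseteq\Sigma^N$ consist of the roundings of the sequences
\[
\big(c(x_i),\,g(x_i,c(x_i))\big)_{i\le N},
\]
over all profiles $c$ and all $g\in\cG$. If $V$ shatters $I$ with $A$, then $\cG$ shatters $\x_I$ with $A$: use the rounded profile, whose additional cost is covered by the increase in price. Apply Lemma~\ref{lem:cover} with $r=2k+1$ and with $\delta$ chosen so that $\beta=\tau^4$. Both $|\cA|$ and $1/\delta$ are $\tau^{-O(1)}$.

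\begin{lemma}
\label{lem:tests}
For all but at most $\tau N$ indices $i$, the following holds. For each $u\in\Delta(\Omega)$ there is a prediction $a_i(u)\in\Delta(Y)$, and for each $E\in\cE$ a vector $\psi_i(E,u)\in[0,1]^\Omega$, such that
\begin{equation}
\label{eq:test}
\ell(a_i(u),\sigma)\le b+\e+(\kappa+1)\langle\psi_i(E,u),\phi\sigma-u\rangle\qquad\text{for all }(\sigma,b)\in E_i.
\end{equation}
\end{lemma}
\begin{proof}
For $A\in\cA$, let $A^*=\{(q,b+\kappa\norm{p-q})\colon(p,b)\in\conv(A),\ q\in\Delta(Z)\}$. Call a tuple $(A_1,\dots,A_k)$ \emph{bad} if \eqref{eq:obs} holds for some $(p_j,b_j)\in A_j^*$. Call an index bad if it lies in $\bigcap_jI_{A_j}$ for some bad tuple. By (a), such an intersection is a union of at most $\delta^{-k}$ sets, each of which is shattered with every $A_j$. By Proposition~\ref{prop:basic}(ii), each of these sets gives an $\e$-obstruction, and thus has size at most $d$. Hence there are at most $(|\cA|/\delta)^kd\le\tau N$ bad indices.

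Fix an index $i$ that is not bad, and fix $u$. Consider the compact convex sets $\{a\in\Delta(Y)\colon\ell(a,q)\le b+\e\}$, where $\phi q=u$ and $(q,b)\in A^*$ for some $A$ with $i\in I_A$. Any $k$ of them intersect. Since $\Delta(Y)$ has dimension $k-1$, Helly's theorem gives a point $a_i(u)$ common to all of them.

Let $E\in\cE$; there is nothing to prove if $E_i$ is empty. By Carath\'eodory's theorem, each $(p,b)\in\conv(E_i)$ lies in $\conv(A)$ for some $A\subseteq E_i$ of size at most $2k+1$. By (b), $i\in I_A$. Choosing $q$ as in Lemma~\ref{lem:move}(ii), we get
\[
\ell(a_i(u),p)\le\ell(a_i(u),q)+\norm{p-q}\le b+\e+(\kappa+1)\norm{\phi p-u}.
\]
Now $\norm{\phi p-u}=\max_{\psi\in[0,1]^\Omega}\langle\psi,\phi p-u\rangle$. By the minimax theorem, one $\psi$ works for all of $\conv(E_i)$.
\end{proof}

At the exceptional indices, fix $a_i(u)$ arbitrarily and set $\psi_i=0$. For $u,v\in\Delta(\Omega)^N$, define the one-sided discrepancy
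\[
\dis(u,v)=\max_{E\in\cE}\ \frac1N\sum_{i=1}^N\langle\psi_i(E,u_i),v_i-u_i\rangle.
\]

\begin{proposition}
\label{prop:gen}
For every $u\in\Delta(\Omega)^N$, every profile $c$ and every $g\in\cG$, with $v_i=\phi c(x_i)$,
\[
\frac1N\sum_i\ell(a_i(u_i),c(x_i))\le\frac1N\sum_ig(x_i,c(x_i))+\e+(\kappa+1)\,\dis(u,v)+O(\kappa\tau).
\]
\end{proposition}
\begin{proof}
Take the sequence $E$ given by (c) for the element of $V$ associated with $(c,g)$, and average \eqref{eq:test} over $i$. Undoing the rounding costs $O(\kappa\tau)$ at each index. There are at most $2\tau N$ indices to which \eqref{eq:test} does not apply, and each of them costs $O(\kappa)$.
\end{proof}

\subsection{The Algorithm}

Given observations $o_1,\dots,o_N$, let $\h v_i\in\Delta(\Omega)$ be the point mass at $o_i$. The algorithm is as follows.
\begin{enumerate}
\item Start with every $u_i$ uniform.
\item While $\dis(u,\h v)>\tau$, take a sequence $E$ attaining the maximum, and replace each $u_i$ by the Euclidean projection of $u_i+\frac\tau{k+1}\psi_i(E,u_i)$ on $\Delta(\Omega)$.
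\item Return the predictions $a_i(u_i)$.
\end{enumerate}
To predict at a point $x$ from a sample of size $N-1$, the learner inserts $(x,\bot)$ at a uniform position $I$, runs the algorithm, and answers $a_I(u_I)$.

\begin{proposition}
\label{prop:alg}
If $N\ge(d_\e(\cG)+1)\tau^{-K}$, this learner satisfies $\E[\cL_D(\h h)]\le\Phi_\cG(D)+\e+O(\kappa\tau)$ for every problem $D$.
\end{proposition}
\begin{proof}
The potential $\frac1N\sum_i\norm{\h v_i-u_i}_2^2$ is initially at most one, and each update lowers it by at least $\tau^2/(k+1)$. Thus, there are at most $(k+1)/\tau^2$ updates. The final $u$ is determined by $\x$ and by the sequences $E$ chosen. Since $|\cE|\le e^{\tau^4N}$ and $\tau^4N\geq1$, it lies in a set of size $e^{O(\tau^2N)}$ that depends only on $\x$.

Let $(x_i,z_i)_{i\le N}$ be i.i.d.\ from $D$, and run the algorithm with $o_i=\phi(z_i)$. A test point incurs a loss only if its observation is $\bot$, which is the value that the learner inserts. Hence the expected loss of the learner is $\E[\frac1N\sum_i\ell(a_i(u_i),z_i)]$.

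Given $\x$, the $z_i$ are independent with laws $c_D(x_i)$. For fixed $u$ and $E$, the quantities $\frac1N\sum_i\ell(a_i(u_i),z_i)$ and $\frac1N\sum_i\langle\psi_i(E,u_i),\h v_i\rangle$ are averages of independent variables in $[0,1]$. By Hoeffding's inequality, their largest deviation from their means, over the $e^{O(\tau^2N)}$ possible pairs $(u,E)$, has expectation $O(\tau)$. We may therefore replace $z_i$ by $c_D(x_i)$ in the loss at a cost of $O(\tau)$. For the same reason, the stopping condition gives $\E[\dis(u,v)]\le O(\tau)$ for $v_i=\phi c_D(x_i)$. Now apply Proposition~\ref{prop:gen} with $c=c_D$, take expectations, and take the infimum over $g$.
\end{proof}

\section{Covariate Shift}
\label{sec:cs}

We now work out the characterization for covariate shift, in terms of standard notions of shattering. Let $Y=\{0,1\}$, let $L$ be the 0-1 loss, and write $\cL_P(h,f)=\E_P[L(h(x),f(x))]$. Let $F,H\subseteq\{0,1\}^X$ be non-empty classes of labeling functions and of hypotheses. Let $W$ be a non-empty set of bounded functions $X\to[0,\infty)$, closed under multiplication by positive constants, and let $W_B$ consist of its members bounded by $B$.

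We call $(W,F,H)$ \emph{adaptable} if, for all $B\ge1$ and $\e>0$, some learner using a fixed number of labeled points from $Q$ and of unlabeled points from $P$ guarantees
\[
\E[\cL_P(\h h,f)]\le\inf_{h\in H}\cL_P(h,f)+\e
\]
whenever $f\in F$ and $P=wQ$ with $w\in W_B$.

Recall that $W_1$ \emph{$\gamma$-shatters} $S$ if there are levels $(r_x)_{x\in S}$ such that, for every $\xi\in\{-1,1\}^S$, some $w_\xi\in W_1$ satisfies $\xi_x(w_\xi(x)-r_x)\ge\gamma$ on $S$. Let $v_\gamma$ be the supremum of the sizes of the finite sets $S$ that are shattered by $F$ and satisfy at least one of the following conditions:
\begin{enumerate}
\item[(I)] $H$ shatters $S$, and some $w\in W_1$ is at least $\gamma$ on $S$;
\item[(II)] $W_1$ $\gamma$-shatters $S$, and two hypotheses of $H$ disagree at every point of $S$.
\end{enumerate}

\begin{theorem}
\label{th:cs}
The triple $(W,F,H)$ is adaptable if and only if $v_\gamma<\infty$ for all $\gamma>0$. For $\e\le1/2$ and $\gamma=\e/(64B)$, samples of size $(1+v_\gamma)(B/\e)^{O(1)}$ suffice for an excess error of $4\e$.
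\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $\tau$ be a small constant multiple of $\e/B^2$. Let $\cG$ consist of the functions
\[
g(x,\sigma)=\ell(h(x),\sigma)+\tau^{-2}\norm{\sigma-\sigma_{w(x),f(x)}},\qquad(w,f,h)\in W_B\times F\times H.
\]
The learner can simulate a sample from the balanced problem $D$, for which $\cL_D(\h h)=\frac12\cL_P(\h h,f)$ and $\Phi_\cG(D)\le\frac12\inf_H\cL_P(h,f)$. By Theorem~\ref{th:dim}, it suffices to prove that $d_\e(\cG)\le v_\gamma$.

Consider an $\e$-obstruction with set of points $S$, where $(p_j,b_j)$ is the mean of a distribution over $A_j$ for $j=1,2$. A pair with $b_j>1$ plays no role in \eqref{eq:obs} and can be replaced by the other pair, so assume $b_j\le1$. Delete the elements of price above $1/\tau$, which have mass at most $\tau$, and renormalize. This does not increase $b_j$, and now
\begin{equation}
\label{eq:cs}
\norm{\phi p_1-\phi p_2}\le2\tau,\qquad\max_j\big(\ell(a,p_j)-b_j\big)>\e-\tau\quad\text{for all }a.
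\end{equation}
For each remaining state $\sigma$, fix $w_\sigma\in[0,B]$ and $y_\sigma$ with $\norm{\sigma-\sigma_{w_\sigma,y_\sigma}}\le\tau$. If the function $g$ of a triple $(w,f,h)$ satisfies $g(x,\sigma)\le b$ for a remaining element $(\sigma,b)$, then
\begin{equation}
\label{eq:real}
f(x)=y_\sigma,\qquad|w(x)-w_\sigma|\le8B^2\tau\le\e/64,\qquad\ell(h(x),\sigma)\le b.
\end{equation}
Let $p_j'$ be the mean of $\sigma_{w_\sigma,y_\sigma}$ over $A_j$. Then $\norm{p_j'-p_j}\le\tau$ and $\norm{\phi p'_1-\phi p'_2}\le4\tau$.

Suppose that $y_\sigma$ is constant on each $A_j$. Since $p'_j$ has source mass at least $1/(1+B)$, the two constants agree. Predicting this label contradicts \eqref{eq:cs}. Thus, some $A_j$ contains both labels. The points of the obstruction are then distinct, and $F$ shatters $S$ by \eqref{eq:real}.

Say that $(\sigma,b)$ \emph{forces} $y$ if $\ell(1-y,\sigma)>b+\e/2$. By \eqref{eq:cs}, each label $y$ is forced by some element. Using that element at all points gives an $h\in H$ equal to $y$ on $S$. It also gives a $w\in W_B$ with $w\ge\e/2-\tau\ge B\gamma$ on $S$, since $\sigma$ has target mass above $\e/2$. Therefore, if some $A_j$ has elements forcing both labels, then (I) holds. If some $A_j$ has two elements with $w_\sigma-w_{\sigma'}\ge\e/16$, then (II) holds by \eqref{eq:real}.

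Suppose that neither occurs. Then, for each $j$, there is a label $y_j$ with $\ell(y_j,p_j)\le b_j+\e/2$, and a number $w_j\in[0,B]$ with $w_\sigma\in[w_j,w_j+\e/16]$ on $A_j$. Let $a$ be the more likely source label under $p'_1$. For both values of $j$,
\[
p'_j(\tgt,1-a)-p'_j(\tgt,a)\le w_j\big(p'_j(\src,1-a)-p'_j(\src,a)\big)+\frac\e{16}\le8B\tau+\frac\e{16}.
\]
Hence $\ell(a,p_j)\le\ell(y_j,p_j)+\e/16+10B\tau<b_j+\e-\tau$, which contradicts \eqref{eq:cs}. This proves $|S|\le v_\gamma$.

\emph{Necessity.} Suppose that $v_\gamma=\infty$. Fix a learner using $m$ points from each domain, and let $n=|S|$ tend to infinity. In case (I), take $P$ uniform on $S$, $Q$ proportional to $1/w$ on $S$, and $f$ uniformly random on $S$. The density ratio lies in $W_{1/\gamma}$, the best error in $H$ is zero, and the learner's expected error is at least $(1-m/n)/2$.

In case (II), take $Q$ uniform on $S$ and $\xi$ uniform in $\{-1,1\}^S$. By Hoeffding's inequality applied to $\sum_x\xi_xr_x$, we have $\sum_x\xi_xw_\xi(x)\ge\gamma n/2$ with probability $1-o(1)$. On this event, take $P$ proportional to $w_\xi Q$. The density ratio then lies in $W_{2/\gamma}$, and $P(\xi_x=-1)\le\frac12-\frac\gamma4$. Off this event, take $P=Q$. Draw $h$ uniformly from the two opposite hypotheses, and let $f\in F$ agree with $h$ on $S$ exactly where $\xi_x=1$. On the event above, $\cL_P(h,f)\le\frac12-\frac\gamma4$.

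Let $T$ consist of the target sample, the test point $x'$ and the sign $\xi_{x'}$. Since $P\le(2/\gamma)Q$, we have $\mathrm I(T;\xi)\le(m+1)\log\frac2\gamma+\log2$. With probability $1-o(1)$, the source points are distinct and form a uniform subset $U$ of size $m$, independent of $(T,\xi)$. Han's inequality $\mathrm H(\xi_U\mid T,U)\ge\frac mn\mathrm H(\xi\mid T)$ gives $\mathrm I(T;\xi_U\mid U)\le\frac mn\mathrm I(T;\xi)=o(1)$. Thus, up to $o(1)$ in total variation, the source labels are fair bits independent of $(T,U,h)$. In that case $h$ is independent of the data and of $(x',\xi_{x'})$, so $f(x')$ is a fair bit given the data and $x'$. The learner's error is therefore $\frac12-o(1)$, and its excess error is at least $\frac\gamma4-o(1)$ on some admissible problem.
\end{proof}

When $W$ consists of the positive constants, condition (I) is the mutual VC-dimension of \cite{hp}. The relevance of mutual shattering by $W$ and $F$ for upper bounds is suggested by \cite{hp} together with \cite{kim}. Theorem~\ref{th:cs} shows that (I) and (II) are both obstacles, and that there is no other.

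For an example, let $X=\mathbb N^2$ and let $H$ consist of the two constants. Let $F$ consist of the indicators of the subsets of single rows. Let $W$ consist of the positive multiples of the functions $X\to[1,2]$ that equal one outside a single column. Both $F$ and $W_1$ shatter arbitrarily large sets, so neither the labels nor the importance weights can be learned uniformly. However, a set shattered by $F$ lies in one row, where each $w$ is constant except at one point. Thus, $v_\gamma$ is bounded by an absolute constant, and the triple is adaptable.

\section{Conclusion}

We characterized the stable bounds that can be attained in domain adaptation, and the exact amount by which the others fail. For local bounds, a shattering dimension determines the sample complexity up to a logarithmic factor at each fixed accuracy, and a form of discrepancy minimization achieves the upper bound.

These results are statistical. The algorithm is not computationally efficient in general, and we have not optimized the degree of the polynomial in $\kappa/\tau$. We assumed a finite label set and counted labeled and unlabeled points together. Extending the characterization to real-valued labels, and separating the two sample sizes, remain open.

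\appendix

\section{Proof of Lemma~\ref{lem:cheb}}
\label{app:cheb}

\begin{proof}
Let $T=1+4r^2/\zeta$ and $\chi(t)=(T+1-2t)/(T-1)$. Define $t_l$ by $\chi(t_l)=\cos(l\pi/r)$, and let $\nu_l=\prod_{j\ne l}t_j/(t_j-t_l)$. By Lagrange interpolation, $\sum_l\nu_lq(t_l)=q(0)$ for every polynomial $q$ of degree at most $r$. This gives the stated identities. Each factor of $\nu_0$ exceeds one, and $\nu_l$ has sign $(-1)^l$. Let $C_r$ be the Chebyshev polynomial of degree $r$ and take $q=C_r\circ\chi$, so that $q(t_l)=(-1)^l$. Since $\cosh y\ge1+y^2/2$,
\[
\sum_l|\nu_l|=C_r\Big(1+\frac2{T-1}\Big)\le\cosh\frac{2r}{\sqrt{T-1}}=\cosh\sqrt\zeta\le1+\zeta.\qedhere
\]
\end{proof}

\end{document}
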